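# Beating the Best Suboptimal Demonstrator: A Cube-Root Law for Feasible Reward Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Deshmukh, Vlassis and Zhang learn rewards from several imperfect demonstrators by intersecting the constraints given by their declared suboptimality levels. We ask how far the resulting guarantee can fall below the best declared level. In any Markov decision process (MDP) with $S$ states, $A$ actions and a fully supported initial distribution, we show that $K$ demonstrators improve on a sufficiently small level by a fraction of at most $O\big((\log(K+1)/(SA^2))^{1/3}\big)$. No coverage, horizon or mixing condition is needed. The usual concentration argument for contextual bandits suggests a square root instead, but the cube root is correct. We construct MDPs whose dynamics run a low-degree test and which attain the bound up to a logarithmic factor, over a polynomial range of parameters. The construction also beats the square-root rate polynomially with only two actions.

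## 1 Introduction

Inverse reinforcement learning (IRL) often has to work without an optimal expert. Kim et al. [1] assume instead that demonstrator $k$ is known to be at most $\epsilon^k$-suboptimal, and they keep every reward compatible with these declarations. They measure recovery by the *gap*: the largest suboptimality of a target policy under a surviving reward.

Their first recovery bound [1, Theorem 3.6] is never smaller than $\epsilon_{\min}=\min_k\epsilon^k$, which copying the best demonstrator already guarantees. Their second [1, Theorem 3.7] uses a coverage condition in place of a near-optimal demonstrator. A compactness argument shows that finitely many demonstrators suffice for it [1, Remark 3.8], but gives no count. So how many demonstrators does it take to certify a gap of $(1-\eta)\epsilon_{\min}$?

We prove that every MDP with a fully supported initial distribution requires
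$$\log(K+1)\ \ge\ \eta^3A^2S/32,$$
once $\epsilon_{\min}>0$ is below an explicit threshold set by the reward normalization. In a contextual bandit, the usual concentration argument gives the stronger exponent $\eta^2AS$, so the cube may look like an artifact. Our main result shows that it is not. For large $A$ and $A^{-25/24}\le\eta\le c/A$, there are MDPs in which $\log K=O(\eta^3A^2S\log A)$ suffices. Controlled dynamics can therefore make demonstrators polynomially more informative, and the lower bound is tight in this range.

**Related work.** Feasible reward sets go back to Ng and Russell [2] and Metelli et al. [3]. Poiani et al. [4] add suboptimal experts to an optimal one. Their lower bounds count the samples needed to estimate the set, whereas ours counts exactly known demonstrators. The gap is an instance of the worst-case loss studied by Lazzati and Metelli [5]. We know of no published lower bound on the number of demonstrators in the model of [1].

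Geometrically, the demonstrators must enclose a reflected, shrunken copy of the occupancy polytope. For symmetric convex bodies, approximation with few vertices follows a square-root law [6, 7]. Huang and Rudelson [8] show that asymmetric bodies can be much harder to approximate. We ask how *easy* an occupancy polytope can be.

Our construction borrows three ideas: plane tests and their axis-parallel versions [9, 10, 11], the addition of reflected points [7], and reweighting by a square [12]. Soundness of order $1/q$ over $\mathbb F_q$ is known for the cube test [13]. We need a Euclidean statement about mixtures of polynomials, which we prove directly.

**Organization of the paper.** Section 2 fixes notation, and Section 3 states and discusses the results. The appendices contain the proofs.

## 2 Preliminaries

We write $\Delta(\cdot)$ for the probability simplex, $e_i$ for a standard basis vector and $\|\cdot\|$ for the Euclidean norm. Asymptotic notation hides only absolute constants.

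**Occupancy measures.** Consider a reward-free MDP with $S$ states, $A\ge2$ actions, kernel $P$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. With $d(s):=\sum_ad(s,a)$, its occupancy polytope is
$$\Phi:=\Big\{d\ge0:\ d(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a}P(s\mid s',a)\,d(s',a)\ \ \forall s\Big\}.$$
This is the convex hull of the occupancies $d^\pi$ of deterministic policies, and each $d\in\Phi$ is the occupancy of the policy $d(s,a)/d(s)$ [14]. Define
$$\operatorname{SubOpt}(r,d):=\max_{x\in\Phi}r^\top(x-d),\qquad \omega:=\min_{x\in\Phi}\min_s x(s)\ \ge\ (1-\gamma)\min_s\mu_0(s).$$

**Feasible rewards.** A dataset is $\mathcal D=\{(d^k,\epsilon^k)\}_{k=1}^K$ with $d^k\in\Phi$. As in [1], let
$$\mathcal R(\mathcal D):=\{r\ge0:\ \|r\|_1=1,\ \operatorname{SubOpt}(r,d^k)\le\epsilon^k\ \ \forall k\},$$
$$\operatorname{Gap}(\mathcal D,d):=\max_{r\in\mathcal R(\mathcal D)}\operatorname{SubOpt}(r,d).$$
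When $d$ is the ground-truth optimal occupancy, this is the recovery gap of [1]. When $d$ is a learner's output, it is the best regret guarantee that the declarations imply.

## 3 How many demonstrators are needed

### 3.1 A lower bound for every MDP

**Theorem 3.1.** *For every MDP, every dataset of $K$ demonstrators and every $d\in\Phi$,*
$$\operatorname{Gap}(\mathcal D,d)\ \ge\ (1-\eta_K)\min\Big\{\epsilon_{\min},\frac\omega8\Big\},\qquad \eta_K:=\min\bigg\{\frac1A,\ \Big(\frac{32\log(K+1)}{SA^2}\Big)^{1/3}\bigg\}.$$
*If $d$ has a zero entry, then $\eta_K$ may be replaced by $0$.*

Appendix A contains the proof. The cap $\omega/8$ comes from the normalization $\|r\|_1=1$, and it is at least $(1-\gamma)/(8S)$ for uniform $\mu_0$. Some cap is necessary: in a contextual bandit with uniform contexts, no normalized reward gives a suboptimality above $1/S$.

Below the cap, the coverage condition of [1, Theorem 3.7] cannot certify a gap smaller than $(1-\eta_K)\epsilon_{\min}$. In particular, a vanishing gap requires a demonstrator with a vanishing declared level.

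**Remark 3.2 (The square-root benchmark).** Suppose that actions do not affect transitions and that the state occupancy is uniform. A standard maximal inequality then allows $\eta_K$ to be replaced by $4\sqrt{\log(K+1)/(SA)}$; see Appendix A.

### 3.2 A matching construction

**Theorem 3.3.** *There are absolute constants $c,C>0$ with the following property. Let $A$ be a power of two and let $A^{-25/24}\le\eta\le c/A$. There is an integer $S_0=\Theta(1/(\eta^3A^2))$ such that, for every multiple $S$ of $S_0$, some MDP with $S$ states, $A$ actions and fully supported $\mu_0$ has occupancies $d,d^1,\dots,d^K$ satisfying*
$$\log K\le C\,\eta^3A^2S\log A\qquad\text{and}\qquad\operatorname{Gap}\big(\{(d^k,\epsilon)\}_{k=1}^K,\,d\big)\le(1-\eta)\epsilon\quad\forall\epsilon>0.$$

In this range, Theorems 3.1 and 3.3 determine the least possible $\log K$ over all such MDPs up to a factor $O(\log A)$. The value is smaller than the contextual-bandit exponent by a factor of about $1/(\eta A)$.

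The separation does not depend on having many actions.

**Corollary 3.4.** *For infinitely many $S$, there is a two-action MDP with $S$ states and fully supported $\mu_0$ in which $S^{O(1)}$ demonstrators, all declared $\epsilon$-suboptimal, certify a gap of $(1-\Omega(S^{-25/51}))\epsilon$.*

In the setting of Remark 3.2, polynomially many demonstrators gain only $O(\sqrt{\log S/S})$. Both results are proved in Appendices B–E.

**Idea of the construction.** To certify $d$, we need every reward to make some demonstrator noticeably worse than $d$. Suppose a demonstrator confines the chain to a $1/\kappa$ fraction of the states. Under a random reward, its return fluctuates $\sqrt\kappa$ times more than that of a diffuse policy. The difficulty is that the optimal policy can usually concentrate too, which cancels the gain.

We therefore make concentration rigid. The environment repeatedly presents a line or a plane, and the agent answers with a polynomial on it. The occupancy stays concentrated only if the answers essentially come from a mixture of global polynomials (Appendix C). There are few global polynomials, so each can be given its own demonstrators. What remains is diffuse, and the large fluctuations of the concentrated demonstrators cover it (Appendix D).

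**Limitations.** The constants in Theorem 3.3 are very large, its discount factor is close to one, and the certified policy is the uniform one. It shows that a bound cannot be improved, and is not a practical method. We do not prove tightness for $\eta<A^{-25/24}$. For two actions and polynomially many demonstrators, our results place the best exponent between $1/3$ and $25/51$. Finally, Theorem 3.1 concerns declared upper bounds alone. It does not cover the extra information in the pairwise constraints or the baseline policy of [1, Section 3.2].

## 4 Conclusion

Intersecting suboptimality constraints improves on the best demonstrator by a fraction $\eta$ only if there are $\exp(\Omega(\eta^3A^2S))$ demonstrators. This cubic dependence cannot be improved in general, because an MDP's dynamics can force every concentrated policy to behave like a mixture of codewords. The exact exponent for a fixed number of actions remains open.

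## References

[1] K. Kim, S. Deshmukh, N. Vlassis, J. Zhang. Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach. arXiv:2605.30903, 2026.

[2] A. Ng, S. Russell. Algorithms for inverse reinforcement learning. ICML, 2000.

[3] A. M. Metelli, G. Ramponi, A. Concetti, M. Restelli. Provably efficient learning of transferable rewards. ICML, 2021.

[4] R. Poiani, G. Curti, A. M. Metelli, M. Restelli. Sub-optimal experts mitigate ambiguity in inverse reinforcement learning. NeurIPS, 2024.

[5] F. Lazzati, A. M. Metelli. Robustness in the face of partial identifiability in reward learning. arXiv:2501.06376, 2025.

[6] B. Carl, A. Pajor. Gelfand numbers of operators with values in a Hilbert space. Invent. Math., 1988.

[7] A. Barvinok. Thrifty approximations of convex bodies by polytopes. arXiv:1206.3993, 2012.

[8] H. Huang, M. Rudelson. Hardness of approximation of centered convex bodies by polytopes. arXiv:2602.23034, 2026.

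[9] R. Raz, S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC, 1997.

[10] E. Ben-Sasson, M. Sudan. Robust locally testable codes and products of codes. Random Structures & Algorithms, 2006.

[11] A. Chiesa, P. Manohar, I. Shinkar. On axis-parallel tests for tensor product codes. Theory of Computing, 2020.

[12] B. Barak, J. Kelner, D. Steurer. Rounding sum-of-squares relaxations. STOC, 2014.

[13] D. Minzer, K. Zheng. Approaching the soundness barrier: A near optimal analysis of the cube versus cube test. arXiv:2211.09341, 2022.

[14] M. Puterman. *Markov Decision Processes*. Wiley, 1994.

## A Proof of Theorem 3.1

Let $\epsilon:=\min\{\epsilon_{\min},\omega/8\}$, which we may assume is positive. Suppose that $\operatorname{Gap}(\mathcal D,d)<(1-\eta)\epsilon$ for some $\eta\in(0,1)$. It suffices to show that $d>0$ and $\eta\le\eta_K$.

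Adding a constant to a reward changes no suboptimality. We may therefore test the gap on any $r\ge0$ with $\|r\|_1\le1$.

**Step 1: $d$ covers every policy.** Let $\bar d(s,a):=\max_{x\in\Phi}x(s,a)\ge\omega$. Every policy is at most $\epsilon$-suboptimal for the reward $\epsilon\,e_{(s,a)}/\bar d(s,a)$, so this reward is feasible. The suboptimality of $d$ under it is $\epsilon(1-d(s,a)/\bar d(s,a))$. Hence
$$d(s,a)>\eta\,\bar d(s,a)>0.\tag{A.1}$$
The inequality $\sum_ax(s,a)/\bar d(s,a)\le1$ holds for deterministic policies, and so on all of $\Phi$. Taking $x=d$ gives $\eta<1/A$.

**Step 2: some demonstrator is worse than $d$.** Put $d^0:=d$. For every $r\ge0$,
$$\max_{0\le k\le K}r^\top(d-d^k)\ \ge\ \eta\big(\operatorname{SubOpt}(r,d)-\epsilon\|r\|_1\big).\tag{A.2}$$
If the right side is nonpositive, take $k=0$. Otherwise, rescale $r$ so that $\operatorname{SubOpt}(r,d)=(1-\eta)\epsilon$. Then $\|r\|_1<1$ and $r$ is infeasible. So some $k$ has $\operatorname{SubOpt}(r,d^k)>\epsilon$, which gives $r^\top(d-d^k)>\eta\epsilon$.

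**Step 3: a product representation of $d$.** We find action distributions $\sigma_s$ such that drawing $\pi(s)\sim\sigma_s$ independently gives $\mathbb E\,d^\pi=d$.

Let $\theta_s(a;\sigma)\ge\omega$ be the mean of $d^\pi(s)$ when $\pi(s)$ is set to $a$ and the other actions are drawn from $\sigma$. By Brouwer's theorem, the continuous map defined by $\sigma'_s(a)\propto d(s,a)/\theta_s(a;\sigma)$ has a fixed point. At that point, $\mathbb E\,d^\pi(s,a)=\sigma_s(a)\theta_s(a;\sigma)$ is proportional to $d(s,a)$ within each state. Thus $\mathbb E\,d^\pi$ and $d$ induce the same policy, and they are equal. It also follows that $\sigma_s(a)/d(s,a)\le1/\omega$.

**Step 4: a random reward.** For $\tau>0$, put $\beta:=(1-e^{-\tau})/\tau\in[1-\tau/2,1]$ and
$$r_\pi(s,a):=\frac{\mathbf 1\{\pi(s)=a\}-\beta\sigma_s(a)}{d(s,a)}+\frac1\omega\ \ge0.$$
Then $\epsilon\,\mathbb E\|r_\pi\|_1\le2\epsilon SA/\omega\le SA/4$. Since $\mathbb E\,d^\pi=d$, the nonrandom part of $r_\pi$ contributes nothing to $\mathbb E\,r_\pi^\top(d^\pi-d)$. Therefore
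$$\mathbb E\operatorname{SubOpt}(r_\pi,d)\ge\mathbb E\,r_\pi^\top(d^\pi-d)=\sum_{s,a}\frac{\mathbb E\,d^\pi(s,a)}{d(s,a)}-S=SA-S\ge\frac{SA}2.$$
By (A.2), $\mathbb E\max_kr_\pi^\top(d-d^k)\ge\eta SA/4$.

For the reverse estimate, let $Y^k_s:=\eta\,d^k(s,\pi(s))/d(s,\pi(s))$. These variables lie in $[0,1]$ by (A.1), are independent across $s$, and satisfy
$$r_\pi^\top(d-d^k)=(1-\beta)S+\frac1\eta\sum_s\big(\beta\,\mathbb EY^k_s-Y^k_s\big).$$
Convexity gives $\mathbb Ee^{-\tau Y}\le1-\tau\beta\,\mathbb EY\le e^{-\tau\beta\mathbb EY}$ for $Y\in[0,1]$. Summing exponential moments over $k$ and applying Jensen's inequality, we obtain
$$\frac{\eta SA}4\le\frac{\tau S}2+\frac{\log(K+1)}{\tau\eta}.$$
The best $\tau$ makes the right side $\sqrt{2S\log(K+1)/\eta}$. Hence $\eta^3\le32\log(K+1)/(SA^2)$. ∎

**Proof of Remark 3.2.** Here $\omega=1/S$. Take $\pi$ uniform and $r_\pi(s,a)=\mathbf 1\{\pi(s)=a\}$. The right side of (A.2) has mean at least $3\eta/8$. The variables $S\,d^k(s,\pi(s))\in[0,1]$ have mean $1/A$. The same exponential-moment argument bounds the mean of the left side by $\tau/(2A)+\log(K+1)/(\tau S)$. Optimizing over $\tau$ gives the claim. ∎

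## B The polynomial MDP

We first work with stationary distributions. Discounting is restored in Appendix E.

Fix powers of two $2^9\le\kappa\le q$, and put
$$W:=q^{25},\qquad A:=W/\kappa\ge q^{24},\qquad X:=\mathbb F_q^{24}.$$
Let $G$ be the space of polynomials on $X$ of degree at most $4$ in each variable.

For a *key* $\alpha\in\mathbb F_q^*$, let $h_\alpha(v)$ be the first $\log_2\kappa$ bits of $\alpha v$ in a fixed $\mathbb F_2$-basis. Each $h_\alpha$ takes its $\kappa$ values equally often. Two distinct inputs collide for at most a $1/\kappa$ fraction of the keys.

**Contexts.** Fix an injection
$$b:\mathbb F_q\times\mathbb F_q^*\times\{1,\dots,\kappa\}\to\{1\}\times(\mathbb F_q^*)^5\times\{0\}^{18}.$$
A *context* $L=(x,\alpha,F)$ consists of a base point $x\in X$, a key $\alpha$ and a flat $F\ni x$. For each $(x,\alpha)$, the flat is one of the following:

- the $276$ coordinate planes through $x$, obtained by fixing all but two coordinates;
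- the $\kappa$ lines $\{x+t\,b(x_1,\alpha,i):t\in\mathbb F_q\}$, for $1\le i\le\kappa$.

Distinct line contexts have distinct lines. Indeed, the direction determines $(x_1,\alpha,i)$, and $x_1$ then locates $x$ on the line. There are at most $\kappa W$ line contexts and at most $276W\le\kappa W$ plane contexts.

Let $V_F:=\{g|_F:g\in G\}$. On a plane this space has dimension $25$. On one of our lines, $x_1^{i_1}\cdots x_6^{i_6}$ has degree exactly $i_1+\dots+i_6$ in $t$. So $V_F$ is the space $\mathcal P_{24}$ of univariate polynomials of degree at most $24$. In both cases $|V_F|=W$.

**Dynamics.** A state is a context $L=(x,\alpha,F)$ together with one of $\kappa$ *tags*. Its $A$ actions are the $f\in V_F$ for which $h_\alpha(f(x))$ equals the tag. After action $f$, the environment does the following:

1. It draws $y\in F$ and a key $\alpha'$ uniformly.
2. It flips a fair coin between planes and lines, and draws a uniform context of that type at $(y,\alpha')$.
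3. It sets the new tag to $h_{\alpha'}(f(y))$.

The number of states is $S_0=\Theta(\kappa^2W)$, and state–action pairs correspond to pairs $(L,f)$.

Let $\nu$ be the law of the context drawn in this way at a uniform base point. If $L\sim\nu$ and $y$ is uniform in $F$, then $y$ is uniform in $X$. This holds because the planes of one orientation partition $X$, as do the lines with a given $(x_1,\alpha,i)$. The contexts form an irreducible chain that ignores the actions, so $\nu$ is its unique stationary law.

Under a uniform action, $f(y)$ is uniform whenever $y\ne x$. Hence the uniform policy induces an irreducible chain on the states.

**Flows.** For a vector $p$ indexed by functions on $F$, and for $F'\subseteq F$, let $p|_{F'}$ be its push-forward under restriction to $F'$. In particular, $p|_y\in\mathbb R^{\mathbb F_q}$. Push-forward under $h_\alpha$ is written $h_\alpha(\cdot)$. A push-forward cannot decrease the norm of a nonnegative vector.

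The stationary state–action distributions are exactly the vectors $\nu(L)p_L(f)$ with $p_L\in\Delta(V_F)$ and
$$h_\alpha(p_L|_x)=h_\alpha(m_x)\quad\forall L=(x,\alpha,F),\qquad\text{where }m_y:=\mathbb E\big[\,p_L|_y\ \big|\ y\,\big].\tag{B.1}$$
The expectation is over $L\sim\nu$ and uniform $y\in F$. We call $p=(p_L)_L$ a *flow*. The uniform policy has flow $\bar p\equiv1/W$.

Let $\Pi$ be the orthogonal projection that subtracts, at each state, the average over actions. It commutes with multiplication by $\nu(L)$.

**Lemma B.1.** *For every deterministic policy $\pi$, there is a flow $z^\pi$ with*
$$\Pi z^\pi(s,a)=\frac1{3\kappa}\Big(\mathbf 1\{\pi(s)=a\}-\frac1A\Big).$$

*Proof.* Let $w$ assign to each context a distribution on tags with all entries at least $1/(3\kappa)$. Define
$$z(s,a):=\frac{\mathbf 1\{\pi(s)=a\}}{3\kappa}+\frac{w(s)-1/(3\kappa)}A.$$
Run one step from $\nu z$, and let $w'$ be the new conditional distribution of tags.

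The second term of $z$ has mass $2/3$ in each context and plays uniformly. Given the new context, the old base point differs from the new one with probability at least $1-1/q$. Hence $w'\ge\frac23(1-1/q)/\kappa\ge1/(3\kappa)$. The affine map $w\mapsto w'$ therefore has a fixed point, and the corresponding $z$ is the required flow. ∎

**Demonstrators.** Choose a list of at most $(2S_0)^3$ deterministic policies such that, for a uniform member $\pi$, the actions $\pi(s)$ are uniform and 3-wise independent. The standard construction suffices: evaluate a random polynomial of degree at most two over a binary field of size between $S_0$ and $2S_0$, and keep $\log_2A$ bits.

We use three kinds of flows:

- $z^\pi$ for each policy $\pi$ in this list;
- $z^g:=(e_{g|_F})_L$ for each $g\in G$;
- the reflection $\bar p-(z^g-\bar p)/(W-1)$ for each $g\in G$.

The vector $z^g$ satisfies (B.1) with $m_y=e_{g(y)}$. Its reflection is a nonnegative affine combination of flows, so it is a flow too. There are $q^{O(1)}$ demonstrators in total.

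Let $\mathcal C$ be the convex hull of their images under $\Pi$. It contains $0$.

**Proposition B.2.** *There is an absolute constant $C_0\ge1$ such that $-\Pi p\in C_0W\,\mathcal C$ for every flow $p$.*

The next two appendices prove this proposition.

## C Every flow is close to a mixture of polynomials

**Lemma C.1.** *For every flow $p$, there is $\lambda\in\Delta(G)$ with $\mathbb E_{L\sim\nu}\|p_L-\lambda|_F\|^2=O(1/\kappa)$.*

*Proof.* Let $\xi$ be a real vector indexed by the restrictions of $G$ to some flat, possibly $X$ itself. Put
$$\operatorname{col}(\xi,y):=\sum_{f\ne f':\,f(y)=f'(y)}|\xi(f)\xi(f')|,$$
where the sum is over ordered pairs. All total degrees are at most $96$. For $y$ uniform in the flat, expanding the square and applying the Schwartz–Zippel lemma give
$$\big|\,\|\xi|_y\|^2-\|\xi\|^2\big|\le\operatorname{col}(\xi,y),\qquad\mathbb E_y\operatorname{col}(\xi,y)\le\frac{96}q\|\xi\|_1^2.\tag{C.1}$$

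**Step 1: stationarity forces local agreement.** By (B.1) and the collision property of the keys,
$$\mathbb E\|p_L\|^2\le\mathbb E\|h_\alpha(m_x)\|^2\le\mathbb E\|m_x\|^2+1/\kappa.$$
Both $x$ and $y$ are uniform in $X$, and $m_y$ is the conditional mean of $p_L|_y$. So (C.1) yields
$$\mathbb E\|p_L|_y-m_y\|^2=\mathbb E\|p_L|_y\|^2-\mathbb E\|m_y\|^2\le97/\kappa.\tag{C.2}$$
For each coordinate plane $Q$, let $p_Q$ be the $p_L$ that minimizes $\mathbb E_{y\in Q}\|p_L|_y-m_y\|^2$ among contexts with flat $Q$. Define
$$\operatorname{err}(Q,y):=\|p_Q|_y-m_y\|+2\sqrt{\operatorname{col}(p_Q,y)}.$$
For two coordinate planes that meet in an axis-parallel line $l$, define
$$\operatorname{err}(Q,Q'):=\|p_Q|_l-p_{Q'}|_l\|.$$
For planes of prescribed orientations through a uniform point $y$, both errors have mean square $O(1/\kappa)$. The first bound follows from (C.1) and (C.2). For the second, apply (C.1) on $l$ and compare both vectors with $m_{y'}$ at a uniform $y'\in l$.

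**Step 2: one polynomial for each value.** For $y\in Q$ and $v\in\mathbb F_q$, let $f_{Q,y,v}$ maximize $p_Q(f)$ subject to $f(y)=v$, with a fixed rule for ties. Let $T_{Q,y}$ be the isometric embedding $e_v\mapsto e_{f_{Q,y,v}}$.

Write $p_Q=p^{\rm top}+p^{\rm rest}$, where $p^{\rm top}$ keeps the entries at these maximizers. A fiber $\{f:f(y)=v\}$ with mass $t$ and largest entry $t_1$ contributes at least $t^2-tt_1\ge(t-t_1)^2$ to $\operatorname{col}(p_Q,y)$. Thus $\|p^{\rm rest}|_y\|^2\le\operatorname{col}(p_Q,y)$.

We have $T_{Q,y}m_y-p_Q=T_{Q,y}(m_y-p^{\rm top}|_y)-p^{\rm rest}$. The maximizers remain distinct on any set containing $y$. Hence
$$\big\|(T_{Q,y}m_y-p_Q)|_{F'}\big\|\le\operatorname{err}(Q,y)\qquad\text{whenever }y\in F'\subseteq Q.\tag{C.3}$$

**Step 3: defects on a random grid.** Draw independent uniform points $y^0,\dots,y^5\in X$, and let $\Gamma:=\prod_{j=1}^{24}\{y^0_j,\dots,y^5_j\}$. Let $E$ be the sum of the errors of Step 1 over all grid points and all planes, or pairs of planes, through them. There are $O(1)$ terms, so $\mathbb E E^2=O(1/\kappa)$. Except with probability $O(1/q)$, the six values in each coordinate are distinct. Assume this for now.

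Call $(y,v)\in\Gamma\times\mathbb F_q$ *defective* if either of the following holds:

- **(a)** For some coordinate plane $Q\ni y$ and some $y'\in Q\cap\Gamma$, the polynomial $f=f_{Q,y,v}$ differs from $f_{Q,y',f(y')}$.
- **(b)** For two coordinate planes meeting in a line $l\ni y$, the polynomials $f_{Q,y,v}$ and $f_{Q',y,v}$ differ on $l$.

In case (a), $m_y(v)$ is the entry at $f$ of $T_{Q,y}m_y-T_{Q,y'}m_{y'}$. In case (b), it is the entry at $f_{Q,y,v}|_l$ of $(T_{Q,y}m_y)|_l-(T_{Q',y}m_y)|_l$. Different values $v$ give different entries, and both vectors have norm $O(E)$ by (C.3). So the restriction of $m_y$ to the defective values has norm $O(E)$.

**Step 4: transport along the grid.** Suppose that $y,y'\in\Gamma$ differ only in coordinate $j$. Transport $(y,v)$ to $(y',f_{Q,y,v}(y'))$, where $Q$ is the plane through $y$ in directions $j$ and $j+1$ modulo $24$.

The matrix $U=T_{Q,y'}^\top T_{Q,y}$ is a partial permutation matrix that agrees with transport on nondefective values. By (C.3), $\|Um_y-m_{y'}\|=O(E)$.

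A *route* starts at $y^0$ and changes distinct coordinates one at a time. Let $U_\rho$ be the product of the matrices along a route $\rho$ that ends at $y$. It is again a partial permutation matrix, and
$$\|U_\rho m_{y^0}-m_y\|=O(E).\tag{C.4}$$

Call $v$ *good* if transport from $(y^0,v)$ meets no defective pair along any route, and *bad* otherwise. The values whose first defect along $\rho$ occurs at its end are mapped injectively by $U_\rho$ to defective values. Applying (C.4) and Step 3 to each of the $O(1)$ routes gives
$$\|m_{y^0}\mathbf 1_{\rm bad}\|=O(E).\tag{C.5}$$

For good $v$, the transported value depends only on the endpoint. To see this, take two consecutive steps $y\to y'\to y''$ starting from a value $v'$. Let $Q$ be the coordinate plane containing these points, and let $f=f_{Q,y,v'}$.

Since (b) fails at $y$, the first step gives $f(y')$. Since (a) fails, $f=f_{Q,y',f(y')}$. Since (b) fails at $y'$, the second step gives $f(y'')$. Changing the two coordinates in the other order also gives $f(y'')$, so adjacent steps commute.

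Transport thus defines a function on $\Gamma$. This function has degree at most $4$ along every grid line, because that line's coordinate can be changed last. Interpolating one coordinate at a time shows that it is the restriction of an element of $G$.

**Step 5: the mixture.** For every $v$, good or bad, transport $(y^0,v)$ over the subgrid spanned by $y^0,\dots,y^4$, changing coordinates in increasing order. Let $g_v\in G$ be the unique interpolant of the resulting values, and put
$$\lambda:=\sum_vm_{y^0}(v)\,e_{g_v}.$$
If this subgrid is degenerate, choose a fixed $\lambda$ instead. The $g_v$ are distinct because $g_v(y^0)=v$, and $\lambda$ does not depend on $y^5$.

For good $v$, Step 4 shows that $g_v(y^5)$ is the value transported to $y^5$. The good part of $\lambda|_{y^5}$ therefore equals $U_\rho(m_{y^0}\mathbf 1_{\rm good})$ for a route $\rho$ to $y^5$. By (C.4) and (C.5), it is within $O(E)$ of $m_{y^5}$. By (C.1) and (C.5), the bad part has squared norm at most $O(E^2)+\operatorname{col}(\lambda,y^5)$.

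Degenerate grids contribute $O(1/q)$ in expectation, since two probability vectors have squared distance at most $2$. Hence $\mathbb E\|\lambda|_{y^5}-m_{y^5}\|^2=O(1/\kappa)$.

Fix $y^0,\dots,y^4$ so that $\mathbb E_y\|\lambda|_y-m_y\|^2=O(1/\kappa)$. Then (C.1) and (C.2) give
$$\mathbb E\|p_L-\lambda|_F\|^2\le\mathbb E\|p_L|_y-\lambda|_y\|^2+O(1/q)=O(1/\kappa).\qquad∎$$

## D Proof of Proposition B.2

We cover the residual in Lemma C.1 using two symmetric convex sets of vectors $\xi=(\xi_L)_L$:
$$\mathcal E:=\{\xi:\ \|\xi\|_\infty\le1,\ \|\xi\|^2\le A\},$$
$$\mathcal B:=\{\xi:\ \xi_L=0\text{ on plane contexts},\ \ \|\xi_L\|_1\le1\ \forall L,\ \ \|\xi\|^2\le W\}.$$
Squares of vectors are taken entrywise.

We will twice use the following *absorption* fact. If $\mathcal X$ is bounded, $\mathcal Y$ is compact and convex, and $\mathcal X\subseteq\mathcal Y+\frac12\mathcal X$, then $\mathcal X\subseteq2\mathcal Y$. It follows by comparing support functions.

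**Lemma D.1.** *Let $(Y_i)$ be finitely many random variables on a finite probability space. Suppose that the real functions $\psi_i=\psi_i(Y_i)$ satisfy $\mathbb E[\psi_i\mid Y_j,Y_k]=0$ whenever $i\notin\{j,k\}$. Put $Z:=1+\sum_i\mathbb E\psi_i^2$. Then $(1+\sum_i\psi_i)^2/Z$ is a probability density. After reweighting by it, the density of $Y_j$ relative to its original law is*
$$1+\frac1Z\Big(2\psi_j+\sum_i\big(\mathbb E[\psi_i^2\mid Y_j]-\mathbb E\psi_i^2\big)\Big).$$

*Proof.* Expand the square and condition on $Y_j$. Linear terms with $i\ne j$ vanish. In a cross term $\psi_i\psi_k$, one of the indices, say $i$, differs from $j$. That term vanishes after conditioning on $(Y_j,Y_k)$. ∎

**Lemma D.2.** $\Pi\mathcal E\subseteq24W\,\mathcal C$.

*Proof.* Given $\xi\in\mathcal E$, apply Lemma D.1 to the 3-wise independent actions $Y_s=\pi(s)$, with $\psi:=\frac14\Pi\xi$. Then $Z=1+\|\psi\|^2/A\le2$. Also $\|\psi\|_\infty\le\frac12$, so $\psi^2\in\frac14\mathcal E$.

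By Lemma B.1 and $\kappa A=W$, the reweighted mean of $\Pi z^\pi$ is $(2\psi+\Pi\psi^2)/(3WZ)$. This mean lies in $\mathcal C$. Therefore $\Pi\mathcal E\subseteq12W\mathcal C+\frac12\Pi\mathcal E$, and absorption finishes the proof. ∎

The next lemma allows a squared norm that is $\kappa$ times larger. This is the gain from the concentrated demonstrators.

**Lemma D.3.** $\Pi\mathcal B\subseteq74W\,\mathcal C$.

*Proof.* Let $g$ be uniform in $G$ and put $Y_L:=g|_F$. Each $Y_L$ is uniform on $V_F$.

**Step 1: independence.** Fix a line context $L$ with line $F$. The flat $F'$ of any other context does not contain $F$, and it is cut out by affine equations in at most two variables each. So some affine function $\ell'$ of at most two variables vanishes on $F'$ but not identically on $F$.

Multiply one or two such functions by monomials in $x_1,\dots,x_6$, staying inside $G$. Each affine factor uses at most two of the $24$ available degrees. This gives three facts.

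1. For any two other contexts, the elements of $G$ vanishing on both flats restrict to a subspace of $V_F$ containing $w\mathcal P_{20}$, for some monic $w$ of degree at most $2$.
2. For any one other context, the elements vanishing on its flat restrict to a subspace of $V_F$ of codimension at most $2$.
3. If $F'$ fixes a coordinate $j>6$ at a value different from its value on $F$, then that subspace is all of $V_F$. In this case $Y_L$ and $Y_{L'}$ are independent.

A flat $F'$ leaves at most two of the last $18$ coordinates free. By fact 3, a given $Y_{L'}$ is therefore independent of $Y_L$ for all but at most $q^2\cdot q^6\cdot q\cdot\kappa\le q^{10}$ line contexts $L$.

Call an additive character of $\mathcal P_{24}$ *exposed* if it is trivial on $w\mathcal P_{20}$ for some monic $w$ of degree at most $2$. There are at most $(q^2+q+1)q^4\le2q^6$ exposed characters, and they are closed under conjugation. By fact 1, a function of $Y_L$ that is orthogonal to all of them has conditional mean zero given any two other variables $Y_{L'},Y_{L''}$.

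**Step 2: removing the exposed part.** Given $\xi\in\mathcal B$, write $\xi=\psi+\xi'$, where $\xi'_L$ is the orthogonal projection of $\xi_L$ onto the exposed characters. Since $\|\xi_L\|_1\le1$, we have $\|\xi'_L\|^2\le2q^6/W$. Hence $\|\xi'\|_\infty\le1$ and $\|\xi'\|^2\le2q^7\le A$, so $\xi'\in\mathcal E$.

Moreover, $\|\psi_L\|\le\|\xi_L\|\le1$. This gives $\|\psi_L^2\|_1\le1$ and $\|\psi_L^2\|\le\|\xi_L\|$, so $\psi^2\in\mathcal B$.

**Step 3: reweighting.** Lemma D.1 applies to $\psi$, with $Z=1+\|\psi\|^2/W\le2$. Taking the reweighted mean of $\Pi z^g$ gives
$$\Pi(2\psi+\psi^2+\zeta)\in2W\mathcal C,\qquad\zeta_{L'}:=\sum_{L\ne L'}\big(\mathbb E[\psi_L^2\mid Y_{L'}]-\mathbb E\psi_L^2\big).\tag{D.1}$$

Every Fourier coefficient of $\psi_L^2$ has modulus at most $\mathbb E\psi_L^2\le1/W$. By fact 2, conditioning on $Y_{L'}$ annihilates all but at most $q^2$ characters. Conditional expectation is a contraction, so each summand in $\zeta_{L'}$ has root mean square at most $q/W$. Its Euclidean norm is thus at most $q/\sqrt W$.

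At most $q^{10}$ summands are nonzero, so $\|\zeta_{L'}\|^2\le q^{22}/W\le1$. Summing over at most $2\kappa W$ contexts gives $\|\zeta\|^2\le2q^{23}\le A$. Hence $\zeta\in\mathcal E$.

Combining (D.1), Step 2 and Lemma D.2, we get
$$\Pi\mathcal B\subseteq W\mathcal C+\tfrac32\Pi\mathcal E+\tfrac12\Pi\mathcal B\subseteq37W\mathcal C+\tfrac12\Pi\mathcal B.$$
Absorption finishes the proof. ∎

**Proof of Proposition B.2.** Take $\lambda$ from Lemma C.1 and write $p=\sum_g\lambda(g)z^g+\xi$. Each $\xi_L$ is a difference of two probability vectors.

A line context has $\nu$-mass at least $1/(2\kappa W)$, so the line part of $\xi$ has squared norm $O(W)$. A plane context has $\nu$-mass at least $1/(552W)$, so the plane part has squared norm $O(W/\kappa)=O(A)$.

Thus $\xi$ lies in a constant multiple of $\mathcal B+\mathcal E$. Lemmas D.2 and D.3 give $-\Pi\xi\in O(W)\,\mathcal C$. Finally, the reflected demonstrators give $-\Pi z^g\in(W-1)\mathcal C$ for every $g$. ∎

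## E Proofs of Theorem 3.3 and Corollary 3.4

Write $\Phi_\gamma$ for the occupancy polytope at discount $\gamma$, and $\Phi_1$ for the set of stationary state–action distributions.

**Lemma E.1.** *Suppose that the uniform policy induces an irreducible chain, with stationary state–action distribution $u$. Let $\mu_0$ be the state marginal of $u$. Then $\Pi$ is injective on the affine hull of $\Phi_1$. Moreover, suppose that $x^1,\dots,x^K\in\Phi_1$ and $\delta>0$ satisfy*
$$u-\delta(\Phi_1-u)\subseteq\operatorname{conv}\{x^1,\dots,x^K\}.\tag{E.1}$$
*Then for every $\gamma$ close enough to $1$, there are $d^1,\dots,d^K\in\Phi_\gamma$ with*
$$u-\tfrac\delta4(\Phi_\gamma-u)\subseteq\operatorname{conv}\{d^1,\dots,d^K\}.\tag{E.2}$$

*Proof.* The choice of $\mu_0$ gives $u\in\Phi_\gamma$ for every $\gamma$. Write a vector of mass one as $x(s,a)=u(s,a)+\xi(s,a)+w(s)/A$, where $\xi=\Pi x$ and $w$ has mass zero. The flow equations become
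$$w=\gamma(\bar P^\top w+P^\top\xi),$$
where $\bar P$ is the kernel of the uniform policy.

By irreducibility, $I-\gamma\bar P^\top$ is invertible on vectors of mass zero for every $\gamma\in[0,1]$. The solutions are therefore $x=u+J_\gamma\xi$, where $J_\gamma$ is a linear map that depends continuously on $\gamma$. This proves injectivity. It also shows that $\Pi\Phi_\gamma$ consists of those $\xi$ in the range of $\Pi$ for which $u+J_\gamma\xi\ge0$.

These sets are uniformly bounded, $u>0$, and $J_\gamma\to J_1$ as $\gamma\to1$. Hence, for $\gamma$ near $1$,
$$\tfrac12\Pi\Phi_1\subseteq\Pi\Phi_\gamma\subseteq2\Pi\Phi_1.$$
The occupancies $d^k:=u+\frac12J_\gamma\Pi x^k$ then satisfy (E.2). ∎

**From containment to the gap.** Assume (E.2) with $\delta\le1$. Let $r$ be any reward for which every $d^k$ is at most $\epsilon$-suboptimal, and let $x$ be optimal for $r$. Suboptimality is affine in the occupancy, so
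$$(1+\delta/4)\operatorname{SubOpt}(r,u)=\operatorname{SubOpt}\big(r,\ u-\tfrac\delta4(x-u)\big)\le\epsilon.$$
Consequently,
$$\operatorname{Gap}\big(\{(d^k,\epsilon)\}_k,\,u\big)\le(1-\delta/5)\epsilon.\tag{E.3}$$

**Proof of Theorem 3.3.** Set $c:=2^{-34}/(5C_0)$. Let $q$ be the largest power of two with $q^{25}\le1/(5C_0\eta)$, and put $\kappa:=q^{25}/A$. The condition $\eta\le c/A$ gives $\kappa\ge2^9$. The condition $\eta\ge A^{-25/24}$ gives $q^{24}\le A$, and hence $\kappa\le q$.

The MDP of Appendix B then has $A$ actions and
$$S_0=\Theta(W^3/A^2)=\Theta\big(1/(\eta^3A^2)\big)$$
states. It has $K_0=A^{O(1)}$ demonstrators.

Proposition B.2 and the injectivity of $\Pi$ give (E.1) with $\delta=1/(C_0W)\ge5\eta$. Lemma E.1 then gives (E.2), with a fully supported $\mu_0$.

For $S=NS_0$, take $N$ disjoint copies and split the initial mass equally among them. The occupancy polytope is a scaled product of $N$ copies of $\Phi_\gamma$. So (E.2) holds for the $K=K_0^N$ tuples of demonstrators. Now (E.3) bounds the gap by $(1-\eta)\epsilon$, and
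$$\log K=O(N\log A)=O(\eta^3A^2S\log A).\qquad∎$$

**Proof of Corollary 3.4.** Take $\kappa=q$ in Appendix B. Replace each state by a complete binary decision tree whose $A$ leaves are the original actions. This gives a two-action MDP with $S=S_0(A-1)=\Theta(q^{51})$ states. The uniform policy still induces an irreducible chain.

The stationary distributions of the two MDPs are in linear bijection: the mass of a tree edge is $1/\log_2A$ times the original mass of the actions below it. The two uniform policies correspond under this bijection.

Hence (E.1) carries over with $q^{O(1)}=S^{O(1)}$ demonstrators and $\delta=1/(C_0q^{25})=\Omega(S^{-25/51})$. Lemma E.1 and (E.3) complete the proof. ∎
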